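# Linear approximation and hardness bounds for switched Ethernet networks implementing the Multiple Spanning Tree Protocol

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiple Spanning Tree Protocol routes the traffic of each virtual local area network (VLAN) on its own spanning tree. Fortz, Gouveia and Joyce-Moniz proved that choosing these trees so as to minimize the worst-case link utilization is NP-hard. We determine how well this objective can be approximated on $n$-node networks with arbitrary capacities and demands. For every fixed $\varepsilon>0$, approximating it within $(1-\varepsilon)n$ is NP-hard, even with one VLAN, maximum degree four and polynomially bounded integer data. With one VLAN, a maximum-capacity spanning tree achieves ratio $n-1$, so the leading constant is exact. For any number of VLANs, we give a deterministic polynomial-time algorithm with ratio $4(n-1)$. The algorithm relies on one valid inequality per VLAN. These inequalities reduce the worst-case integrality gap of the three formulations of Fortz et al. from exactly $\lfloor n^2/4\rfloor$ to at most $4(n-1)$.

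*Keywords:* Traffic Engineering, Multiple Spanning Tree Protocol, Network Design, Hardness of Approximation, Valid Inequalities

## 1. Introduction

An Ethernet network avoids forwarding loops by restricting traffic to a spanning tree. Under the Multiple Spanning Tree Protocol (MSTP), different VLANs may use different trees, while sharing the capacity of the physical links. An operator must therefore choose the trees jointly. A natural goal is to minimize the largest ratio between the load of a link and its capacity. This is the traffic engineering for MSTP problem (TE-MSTPP).

Fortz, Gouveia and Joyce-Moniz [1] proved that deciding whether all capacities can be respected is NP-complete, even for one VLAN. They also gave three mixed-integer formulations, whose linear programming (LP) relaxations were often weak in their experiments. These results leave open how close to the optimum an efficient algorithm can be guaranteed to come, and how weak the LP bounds can be.

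In this paper, we answer both questions, up to a constant factor, for networks with $n$ nodes and arbitrary capacities and demands.

- For every fixed $\varepsilon\in(0,1)$, it is NP-hard to tell whether the optimal utilization is at most $1$ or at least $(1-\varepsilon)n$. This holds for one VLAN and maximum degree four (Theorem 1).
- A ratio of $n-1$ is achievable in polynomial time for one VLAN (Theorem 2), and a ratio of $4(n-1)$ for any number of VLANs (Theorem 3).
- Each formulation of [1] has worst-case integrality gap exactly $\lfloor n^2/4\rfloor$. With one additional inequality per VLAN, the gap is exactly $n-1$ for one VLAN, and at most $4(n-1)$ in general (Theorem 4).

Thus, unless P = NP, a tree chosen without looking at the demands has asymptotically the best guarantee possible for one VLAN. Moreover, the number of VLANs affects the best guarantee by at most a constant factor.

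Section 2 collects the notation and the known results that we use. Section 3 defines the problem, and Section 4 reviews earlier work. We prove the hardness result in Section 5 and give the algorithms in Section 6. Section 7 deals with the LP relaxations, and Section 8 concludes.

## 2. Notation and definitions

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ nodes and $m$ edges. For $W\subset V$, $\delta(W)$ is the set of edges with exactly one end in $W$. For a vector $z$ and a set $F$ of coordinates, we write $z(F)=\sum_{p\in F}z_p$. We also write $[q]=\{1,\dots,q\}$.

A *Label Cover* instance consists of a bipartite graph with sides $\mathcal A$ and $\mathcal B$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{\alpha\beta}:\Sigma\to\Sigma'$ for each edge $\alpha\beta$. A labeling assigns a label $\sigma_\alpha\in\Sigma$ to each $\alpha\in\mathcal A$ and a label $\sigma_\beta\in\Sigma'$ to each $\beta\in\mathcal B$. It satisfies $\alpha\beta$ if $\pi_{\alpha\beta}(\sigma_\alpha)=\sigma_\beta$. The following standard form of the PCP theorem results from applying parallel repetition [2] to the 3SAT-5 problem of [3].

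**Fact 1.** *For every fixed $\eta>0$, it is NP-hard to distinguish Label Cover instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a fraction $\eta$ of them. This holds when all vertices of $\mathcal A$ have the same positive degree, and all degrees and alphabet sizes are bounded by a constant depending only on $\eta$.*

The *base polytope* of a matroid with ground set $P$ and rank function $r$ is the convex hull of the incidence vectors of its bases. We need the following properties [4, 5, 6].

**Fact 2.** *The base polytope equals $\{z\ge0: z(P)=r(P),\ z(F)\le r(F)\text{ for all }F\subseteq P\}$. At any of its points, the incidence vectors of the sets with $z(F)=r(F)$ are spanned by those of a chain of such sets. Given an independence oracle, a vertex of a nonempty intersection of this polytope with explicitly given rational linear constraints can be found in polynomial time.*

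For a multigraph $H$ and a node set $Y$, let $H[Y]$ denote the set of edges with both ends in $Y$.

**Fact 3** [4]. *A vector $z\ge0$ on the edges of $H$ is a convex combination of spanning trees if and only if $z(H[Y])\le|Y|-1$ for every nonempty node set $Y$, with equality for the whole node set. For nonnegative rational edge weights $\varphi$, a set $Y$ with $|Y|\ge2$ that maximizes $\varphi(H[Y])/(|Y|-1)$ can be found in polynomial time.*

## 3. Problem definition

An instance of the TE-MSTPP consists of $G$, rational capacities $C_e>0$, a set $S$ of VLANs, and rational demands $d_s(u,v)\ge0$ for each $s\in S$ and each unordered pair of nodes. We assume that some demand is positive.

A *design* $T=(T_s)_{s\in S}$ assigns a spanning tree to each VLAN. Every demand of $s$ follows the path between its ends in $T_s$. Let $\ell_e^s(T)$ be the total demand of $s$ routed through $e$, and let

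$$U(T)=\max_{e\in E}\ \frac{1}{C_e}\sum_{s\in S}\ell_e^s(T),\qquad U^*=\min_T U(T).$$

An algorithm has *ratio* $\rho$ if it always returns a design with $U(T)\le\rho\,U^*$.

In [1], a design is also required to satisfy $U(T)\le1$. Since finding such a design is already NP-hard, we drop this requirement when discussing approximation. An algorithm with ratio $\rho$ respects the capacities whenever $U^*\le1/\rho$. Our hardness of approximation result holds with or without the requirement (Corollary 1).

## 4. State of the art

The TE-MSTPP was introduced by Ho et al. [7], who solved it by local search. Fortz et al. [1] review the heuristics for this and related problems. They prove NP-hardness by a reduction from SAT, and they order the LP relaxations of their three formulations by strength. Earlier, Khuller, Raghavachari and Young [8] had shown NP-completeness for one tree with equal capacities.

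The most studied special case is *spanning tree congestion*, in which there is one VLAN, all capacities are $1$, and each edge of $G$ defines a unit demand. Luu and Chrobak [9] proved that it is NP-hard to approximate within any factor below $6/5$. Atalig, Chrobak, Kolman and Tiwary [10] recently raised this to $2-\varepsilon$ and gave a randomized $\widetilde O(n^{2/3})$-approximation. Independently, Hershkowitz and Huang [11] gave a sublinear approximation and excluded every constant ratio under the Small Set Expansion Hypothesis. For maximum degree $\Delta$, Kolman [12] achieves ratio $O(\Delta\log^{3/2}n)$.

To our knowledge, the lower bounds of [10, 11] are the strongest stated so far for a special case of the TE-MSTPP. Shepherd and Vetta [13] prove $m^{1/2-\varepsilon}$-hardness for a related objective, the *strong* congestion of a single-sink confluent flow, which places an extra restriction on the capacities along the tree. Theorem 1 shows that, unless P = NP, the sublinear guarantees for spanning tree congestion do not extend to general capacities and demands, even at degree four.

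Our proofs borrow several ideas. Lemma 1 is a long-code reduction in the style of those for hypergraph vertex cover [14]. It is simpler than these because the hyperedges may have any constant size. Repeating a covering test at geometrically spaced positions along long paths is an idea from the hardness proof of Chuzhoy, Gupta, Naor and Sinha for Priority Steiner Tree [15].

On the algorithmic side, a maximum-capacity spanning tree is well known to approximate congestion within a factor $m$; see, e.g., [16]. The repeated contraction of densest subgraphs is related to Thorup's ideal tree packings [17]. Lemma 3 is a weighted version of the matroid rounding of Király, Lau and Singh [18], with a column-sum error bound like that of Karp et al. [19].

## 5. Problem complexity

The reduction has two steps. We first show that a covering problem with a group structure is hard. We then turn it into a network in which, on negative instances, the large demands tie almost all nodes into two subtrees. Almost $n$ unit demands must then pass between these subtrees through a single link of capacity $1$.

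### 5.1. A covering problem

A *$(q,K)$-system* consists of:

- a set $\Omega$, partitioned into *groups* of $q$ elements. The elements of each group are numbered $1,\dots,q$, and an element is *odd* or *even* according to its number;
- families $\mathcal H_1,\dots,\mathcal H_K$ of nonempty subsets of $\Omega$, called *hyperedges*. The members of each family are pairwise disjoint, and all elements of a hyperedge have the same parity.

A *cover* is a subset of $\Omega$ that meets every hyperedge.

**Lemma 1.** *For every fixed integer $q\ge2$ and every fixed $\gamma\in(0,1)$, there is a constant $K$ for which it is NP-hard to distinguish the following two cases for a $(q,K)$-system:*

*(a) some cover contains exactly one element of each group;*

*(b) every cover has at least $(1-\gamma)|\Omega|$ elements.*

*Proof.* Choose a positive integer $\lambda$ with $(1-1/q)^\lambda\le\gamma/4$, and take an instance from Fact 1 with $\eta=\gamma/(4\lambda)$. For $\alpha\in\mathcal A$, let

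$$\Omega_\alpha=\{(\alpha,g,i): g:\Sigma\to[q],\ i\in[q]\},$$

and let $\Omega=\bigcup_\alpha\Omega_\alpha$. A group is obtained by fixing $\alpha$ and $g$, and the element $(\alpha,g,i)$ has number $i$. For $J\subseteq\Omega$, define

$$\Lambda_\alpha(J)=\{\sigma\in\Sigma: g(\sigma)\ne i\text{ for all }(\alpha,g,i)\in J\}.$$

For $\beta\in\mathcal B$, let $N(\beta)$ be its set of neighbors, and let $\Omega^\beta=\bigcup_{\alpha\in N(\beta)}\Omega_\alpha$. We declare a nonempty set $J\subseteq\Omega^\beta$, whose elements all have the same parity, to be a hyperedge if

$$\bigcap_{\alpha\in N(\beta)}\pi_{\alpha\beta}\big(\Lambda_\alpha(J)\big)=\emptyset. \tag{1}$$

Each $\Omega^\beta$ has bounded size, and each element lies in a bounded number of these sets. Hence the hyperedges can be listed in polynomial time, and each of them meets a bounded number of others. Greedy coloring divides them into $K$ families of pairwise disjoint sets, where $K$ depends only on $q$ and $\gamma$.

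Suppose first that a labeling $\sigma$ satisfies all edges. The set $Z$ of all elements $(\alpha,g,g(\sigma_\alpha))$ contains exactly one element of each group. If $J\subseteq\Omega^\beta$ is disjoint from $Z$, then $\sigma_\alpha\in\Lambda_\alpha(J)$ for every $\alpha$. The intersection in (1) then contains $\sigma_\beta$. Thus $Z$ meets every hyperedge, and (a) holds.

Suppose now that (b) fails. The complement of some cover has more than $\gamma|\Omega|$ elements. Let $I$ be the larger of its odd and even parts. Then $|I|>\gamma|\Omega|/2$, and $I$ contains no hyperedge.

Call $\alpha$ *rich* if $|I\cap\Omega_\alpha|>(\gamma/4)|\Omega_\alpha|$. Since the sets $\Omega_\alpha$ have equal size, more than a fraction $\gamma/4$ of $\mathcal A$ is rich. Every $(\alpha,g,i)\in I$ has $g(\sigma)\ne i$ for all $\sigma\in\Lambda_\alpha(I)$, so

$$|I\cap\Omega_\alpha|\le(1-1/q)^{|\Lambda_\alpha(I)|}\,|\Omega_\alpha|.$$

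Therefore $|\Lambda_\alpha(I)|<\lambda$ for every rich $\alpha$.

If $\beta$ has a rich neighbor, then $J=I\cap\Omega^\beta$ is nonempty and is not a hyperedge. We can therefore choose $\sigma_\beta$ in the intersection (1). Note that $\Lambda_\alpha(J)=\Lambda_\alpha(I)$ for $\alpha\in N(\beta)$. In particular, $\Lambda_\alpha(I)\neq\emptyset$ for every rich $\alpha$, and we choose $\sigma_\alpha$ uniformly at random from this set. The remaining labels are arbitrary.

Each edge at a rich vertex is satisfied with probability at least $1/\lambda$. As all vertices of $\mathcal A$ have the same degree, the expected fraction of satisfied edges exceeds $\gamma/(4\lambda)=\eta$. Hence the negative instances of Fact 1 yield case (b). □

### 5.2. Reduction to the TE-MSTPP

**Theorem 1.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish instances of the TE-MSTPP with $U^*\le1$ from instances with $U^*\ge(1-\varepsilon)n$. This holds even if $|S|=1$, $G$ has maximum degree at most four, and all capacities and demands are integers bounded by a polynomial in $n$ (depending on $\varepsilon$).*

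*Proof.* Set $q=\lceil4/\varepsilon\rceil$ and $\gamma=\varepsilon/8$, and take a $(q,K)$-system from Lemma 1. Set $b=\lceil2(2K+1)/\varepsilon\rceil$ and $L=b^{K+1}$. All these numbers are constants.

*Construction.* Let $V=\Omega\times\{0,\dots,L-1\}$, so that $n=|\Omega|L$. The node $(\omega,t)$ lies in *column* $t$ and has the parity of $\omega$. The *level* of a column $t\ge1$ is the largest $j$ such that $b^j$ divides $t$. It lies between $0$ and $K$. The edges and demands are as follows.

- For each $\omega\in\Omega$, the path $(\omega,0),(\omega,1),\dots,(\omega,L-1)$ is the *rail* of $\omega$. Its edges have capacity $n^{K+1}$.
- In column $0$, one path runs through all odd nodes and another through all even nodes. Their edges have capacity $n^{K+1}$. Their first nodes are the *roots* $r_{\rm odd}$ and $r_{\rm even}$.
- In each column $t$ of level $j\ge1$, and for each $h\in\mathcal H_j$, a path called a *rung* runs through $h\times\{t\}$. Its edges have capacity $n^j$. There is a *heavy* demand of value $n^j$ between its first node and the root of the same parity.
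- In each column of level $0$, and for each group, a path runs through the $q$ nodes of that group in the order $1,\dots,q$. Its edges are called *light* and have capacity $1$. There is a unit demand between the ends of each light edge.

Within a column these paths are node-disjoint, so the maximum degree is at most four. The graph is connected, and the data are polynomially bounded. The light edges are exactly the edges that join an odd node to an even node.

*Case (a).* Let $Z$ be a cover with one element in each group. The two paths of column $0$, together with the rails of the elements of $Z$, form two disjoint trees. To these we add:

- for each rung, its initial segment up to the first node that lies on a rail of $Z$;
- all the paths of light edges.

The added paths are pairwise node-disjoint, and each has exactly one node in the two trees. The result is therefore a forest, which we extend to a spanning tree.

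Every demand is routed within this forest. A unit demand uses its own light edge. A heavy demand uses its own rung, one rail, and a path in column $0$. Thus each light edge and each rung edge carries at most its capacity. There are at most $n$ heavy demands, so any other edge carries at most $n\cdot n^K$. Hence $U^*\le1$.

*Case (b).* Let $T$ be a spanning tree. We show that $U(T)\ge(1-\varepsilon)n$, and we may assume that $U(T)<n$. Under this assumption, a heavy demand of value $n^j$ uses no edge of capacity $n^{j-1}$ or less.

Let $R_{\rm odd}$ and $R_{\rm even}$ be the node sets of the components containing the two roots, after the light edges are deleted from $T$. They consist of odd and of even nodes, respectively. Let $R$ be their union. The route of every heavy demand lies within $R$.

Say that a column $t$ of level $0$ *misses* a hyperedge $h$ if $h\times\{t\}$ is disjoint from $R$. We claim that each hyperedge is missed by at most $L/b$ columns.

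Let $h\in\mathcal H_j$. Removing the multiples of $b^{j+1}$ divides the columns into $L/b^{j+1}$ blocks of consecutive columns. Every column in a block has level at most $j$, and every column of level $0$ lies in a block. Suppose that $t<t'<t''$ belong to one block, that $t$ and $t''$ miss $h$, and that $t'$ has level $j$.

Consider the heavy demand of the rung on $h\times\{t'\}$. Inside the block, it can use only rail edges and rungs of level $j$. The members of $\mathcal H_j$ are pairwise disjoint, so the route stays on the rails of $h$ until it leaves the block. Since it ends in column $0$, it visits $h\times\{t\}$ or $h\times\{t''\}$. This is impossible, because the route lies within $R$.

Consequently, the columns of a block that miss $h$ all lie between two consecutive multiples of $b^j$. There are fewer than $b^j$ of them, and summing over the blocks proves the claim.

Let $\mu_t$ be the number of hyperedges missed by a column $t$ of level $0$. There are at most $K|\Omega|$ hyperedges, so the claim gives $\sum_t\mu_t\le Kn/b$. The set $\{\omega:(\omega,t)\in R\}$ becomes a cover once we add one element of each missed hyperedge. By (b), at most $\gamma|\Omega|+\mu_t$ nodes of column $t$ lie outside $R$. In total, the columns of level $0$ have at most $(\gamma+K/b)n$ nodes outside $R$.

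There are $(1-1/b)(1-1/q)n$ light edges, and each node is incident with at most two of them. The number of light edges with both ends in $R$ is therefore at least

$$\Big(1-\frac1q-2\gamma-\frac{2K+1}{b}\Big)n\ \ge\ (1-\varepsilon)n.$$

Each of them defines a unit demand between $R_{\rm odd}$ and $R_{\rm even}$.

Finally, the path between the two roots in $T$ contains a light edge $e$. The sets $R_{\rm odd}$ and $R_{\rm even}$ lie in different components of $T-e$. All the unit demands just counted are therefore routed through $e$. Since $C_e=1$, we obtain $U(T)\ge(1-\varepsilon)n$. □

**Corollary 1.** *Unless P = NP, for no fixed $\varepsilon\in(0,1)$ does the TE-MSTPP have a polynomial-time algorithm with ratio $(1-\varepsilon)n$. Nor can one compute in polynomial time a bound $B$ that always satisfies $B\le U^*\le(1-\varepsilon)nB$. Both statements hold for one VLAN, and on instances in which every design respects the capacities.*

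*Proof.* Either procedure would distinguish the two cases of Theorem 1, applied with $\varepsilon/2$. Multiplying all capacities by the total demand preserves the gap between the cases and makes every design respect the capacities. □

## 6. Problem formulation and approximation algorithms

### 6.1. A valid inequality

Consider the multicommodity flow relaxation of the problem. For every $s\in S$ and every pair $\{u,v\}$, it has nonnegative arc variables $x^{uvs}$ that form a unit flow from $u$ to $v$. The load of VLAN $s$ on $e=\{i,j\}$ is

$$y_e^s=\sum_{\{u,v\}}d_s(u,v)\,(x^{uvs}_{ij}+x^{uvs}_{ji}).$$

The objective is to minimize $U$ subject to

$$\sum_{s\in S}y_e^s\le C_e\,U,\qquad e\in E. \tag{2}$$

We denote the optimal value by $B^{\rm F}$. We strengthen this relaxation with the inequalities

$$\sum_{e\in E}\frac{y_e^s}{C_e}\le(n-1)\,U,\qquad s\in S, \tag{3}$$

and denote the new optimal value by $B^{\rm T}$.

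**Lemma 2.** *Every design $T$ satisfies (3), with $y^s_e=\ell^s_e(T)$ and $U=U(T)$. Hence $0<B^{\rm F}\le B^{\rm T}\le U^*$.*

*Proof.* For a given $s$, only the $n-1$ edges of $T_s$ contribute to the sum, and each contributes at most $U(T)$. The bounds are positive because some demand is positive. □

### 6.2. Maximum-capacity spanning trees

**Theorem 2.** *Let $T$ be the design in which all VLANs use the same spanning tree of maximum total capacity. Then*

$$U(T)\le|S|(n-1)\,B^{\rm T}\qquad\text{and}\qquad U(T)\le\min\{m-n+2,\ \lfloor n^2/4\rfloor\}\,B^{\rm F}.$$

*In particular, this design has ratio $n-1$ when $|S|=1$.*

*Proof.* Let $e$ be an edge of the tree, and let $W$ be the node set of one of the components obtained by deleting it. By maximality, $C_{e'}\le C_e$ for all $e'\in\delta(W)$. The demands routed through $e$ are exactly those separated by $W$, and any flow must carry them across $\delta(W)$. Thus every solution of the flow relaxation satisfies

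$$\sum_{s\in S}\frac{\ell_e^s(T)}{C_e}\le\sum_{s\in S}\ \sum_{e'\in\delta(W)}\frac{y^s_{e'}}{C_{e'}}.$$

If (3) holds, the right-hand side is at most $|S|(n-1)U$. By (2), it is also at most $|\delta(W)|\,U$. The cut contains only one tree edge, so $|\delta(W)|\le m-n+2$. Moreover, $|\delta(W)|\le|W|(n-|W|)\le\lfloor n^2/4\rfloor$. □

For maximum degree three, we have $m-n+2\le n/2+2$. The degree bound in Theorem 1 therefore cannot be lowered, unless P = NP.

### 6.3. Any number of VLANs

The first bound of Theorem 2 grows with $|S|$. To remove this dependence, we choose the trees of all VLANs together, using the following lemma.

**Lemma 3.** *Let $\bar z$ be a rational point of the base polytope of a matroid on $P$, given by an independence oracle. Let $M$ be a nonnegative rational $E\times P$ matrix whose column sums are at most $\theta$. In polynomial time, one can find the incidence vector $z^*$ of a base such that $(Mz^*)_e\le(M\bar z)_e+\theta$ for all $e\in E$.*

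*Proof.* Start with $z=\bar z$ and $E'=E$. In each round, consider the points $z'$ of the base polytope that agree with $z$ on its integral coordinates and satisfy $(Mz')_e\le(M\bar z)_e$ for all $e\in E'$. These points form a polytope containing $z$, and we replace $z$ by one of its vertices. Let $F$ be the set of fractional coordinates of the new point $z$. If $F=\emptyset$, we return $z$.

Otherwise, the tight constraints, restricted to the coordinates in $F$, have rank $|F|$. By Fact 2, the tight matroid constraints are spanned by a chain. The distinct nonempty intersections of its members with $F$ are nested. Their $z$-sums are strictly increasing positive integers, none exceeding $z(F)$. The matroid constraints thus contribute at most $z(F)$ to the rank, and so

$$|E'|\ge|F|-z(F)=\sum_{p\in F}(1-z_p)>0.$$

It follows that

$$\sum_{e\in E'}\sum_{p\in F}M_{ep}(1-z_p)\le\theta\sum_{p\in F}(1-z_p)\le\theta\,|E'|.$$

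Hence some $e\in E'$ satisfies $\sum_{p\in F}M_{ep}(1-z_p)\le\theta$. We delete it from $E'$ and start the next round.

From then on, only coordinates in $F$ can change, and none can exceed $1$. The final value of row $e$ is therefore at most $(M\bar z)_e+\theta$. Rows that are never deleted keep their original bound. There are at most $|E|+1$ rounds. □

**Theorem 3.** *For any number of VLANs, a design $T$ with $U(T)\le4(n-1)B^{\rm T}\le4(n-1)U^*$ can be computed in deterministic polynomial time.*

*Proof.* Solve the strengthened relaxation, and let $U=B^{\rm T}$. Decompose the flow of each demand into polynomially many simple paths, discarding cycles. For each $s$, this gives a set $P_s$ of paths with amounts $\varphi_p>0$, such that the amounts of the paths between $u$ and $v$ add up to $d_s(u,v)$. Paths of different VLANs are regarded as distinct objects. Let $\operatorname{len}(p)=\sum_{e\in p}1/C_e$. Constraints (2) and (3) imply

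$$\sum_{s\in S}\ \sum_{p\in P_s:\,e\in p}\varphi_p\le C_eU\quad(e\in E), \tag{4}$$

$$\sum_{p\in P_s}\varphi_p\operatorname{len}(p)\le(n-1)U\quad(s\in S). \tag{5}$$

*Step 1: Ordering the connections.* We treat each VLAN $s$ separately. We maintain a partition of $V$, initially into singletons, and proceed in stages $j=1,2,\dots$

A path of $P_s$ is *open* if its ends lie in different classes. Let $D_{sj}$ be the total amount of the open paths at the start of stage $j$. This is also the total demand of $s$ between different classes. If $D_{sj}=0$, we stop. Otherwise, call an open path *short* if

$$D_{sj}\operatorname{len}(p)\le2(n-1)U. \tag{6}$$

By (5), the open paths that are not short have total amount at most $D_{sj}/2$.

Let $H$ be the multigraph whose nodes are the classes, with one edge of weight $\varphi_p$ for each short path $p$, joining the classes of its ends. Choose a set $Y$ of at least two classes that maximizes $\varphi(H[Y])/(|Y|-1)$, and let $\rho_{sj}$ be the maximum. Comparing with the set of all classes gives

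$$\rho_{sj}\ge\frac{D_{sj}}{2(n-1)}. \tag{7}$$

Let $P_{sj}=H[Y]$, let $H_{sj}$ be the multigraph $(Y,P_{sj})$, and set $\bar z_p=\varphi_p/\rho_{sj}$ for $p\in P_{sj}$. By the choice of $Y$ and Fact 3, this vector is a convex combination of spanning trees of $H_{sj}$. We end the stage by merging the classes of $Y$ into one.

There are at most $n-1$ stages per VLAN. The paths of $P_{sj}$ are no longer open after stage $j$, so the sets $P_{sj}$ are pairwise disjoint.

*Step 2: Selecting paths.* The vector $\bar z$ lies in the base polytope of the direct sum, over all $s$ and $j$, of the graphic matroids of the $H_{sj}$. For $p\in P_{sj}$, define $M_{ep}=D_{sj}/C_e$ if $e\in p$, and $M_{ep}=0$ otherwise. By (6), every column sum of $M$ is at most $2(n-1)U$. By (7) and (4),

$$(M\bar z)_e=\frac1{C_e}\sum_{s,j}\ \sum_{p\in P_{sj}:\,e\in p}\frac{D_{sj}}{\rho_{sj}}\,\varphi_p\le2(n-1)U.$$

Lemma 3 selects a spanning tree of every $H_{sj}$, in such a way that the incidence vector $z^*$ of the selected paths satisfies

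$$(Mz^*)_e\le4(n-1)U,\qquad e\in E. \tag{8}$$

*Step 3: Building the trees.* For each $s$, start with the empty forest on $V$ and go through the stages in order. At stage $j$, examine the edges of $G$ that lie on the selected paths of $P_{sj}$, and insert each one that does not close a cycle. After the last stage, extend the forest arbitrarily to a spanning tree $T_s$.

Once stage $j$ has been processed, the ends of each of its selected paths are connected in the forest. These paths form a spanning tree of $H_{sj}$. By induction, every class present at the start of a stage is therefore contained in one component of the forest built before that stage.

Suppose that $e$ is inserted at stage $j$, as an edge of the selected path $p$. A demand whose ends were in the same class at the start of this stage is routed on edges inserted earlier, so it avoids $e$. Hence

$$\ell_e^s(T)\le D_{sj}=C_eM_{ep}.$$

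For the same reason, the edges of the final extension carry no traffic. Summing over $s$, the utilization of $e$ is at most $(Mz^*)_e$, and (8) completes the proof. □

## 7. Comparing the LP relaxations

Fortz et al. [1] study a rooted directed formulation (RDF), a multicommodity flow formulation (MFF), and a combination of the two (RDMFF). They also give strengthened versions MFF+ and RDMFF+, and prove that

$$B_{LP}(\mathrm{RDF})\le B_{LP}(\mathrm{MFF+})\le B_{LP}(\mathrm{RDMFF+}),$$

where $B_{LP}$ denotes the LP bound. As in Section 3, we omit the upper bound of $1$ on the objective variable.

In each of these formulations, the load $y_e^s$ is a linear expression in the flow variables, so (3) can be added directly. We use two properties that they all share.

(i) Every solution of the LP relaxation yields a multicommodity flow with loads at most $y_e^s$, subject to (2). For the RDF, this flow is obtained by decomposing the single-source flows into paths.

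(ii) Apart from its sign, the objective variable is constrained only by (2). All other constraints hold for the encoding of every design, and hence for every average of such encodings.

The *worst-case gap* of a formulation is the supremum of $U^*/B_{LP}$ over the instances with $n$ nodes.

**Theorem 4.** *For each of these formulations and every $n\ge2$, the worst-case gap is exactly $\lfloor n^2/4\rfloor$, and it is attained with one VLAN. After (3) is added, the worst-case gap is exactly $n-1$ for one VLAN, and lies between $n-1$ and $4(n-1)$ for an arbitrary number of VLANs.*

*Proof.* By (i), the LP bound is at least $B^{\rm F}$, and it is at least $B^{\rm T}$ once (3) is added. The upper bounds now follow from Theorems 2 and 3.

For the lower bounds, let $N=\lfloor n^2/4\rfloor$, and note that $N\ge n-1$. Divide the nodes of the complete graph into two parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The $N$ edges between the parts have capacity $1$, and all other edges have capacity $\Gamma\ge N$. There is one VLAN, with a single unit demand whose ends lie in different parts. Its route must use an edge of capacity $1$, so $U^*=1$.

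Fix a spanning tree of each part. Joining these two trees by each of the $N$ crossing edges in turn gives $N$ designs. In the average of their encodings, each crossing edge has load $1/N$, and every other edge has load at most $1$. By (ii), this average is feasible for the LP relaxation with $U=1/N$. The gap is therefore at least $N$.

For the same average, the left-hand side of (3) is at most $1+(n-2)/\Gamma$. Hence both (2) and (3) hold with

$$U=\frac{1+(n-2)/\Gamma}{n-1}\ \ge\ \frac1N.$$

As $\Gamma$ grows, $U^*/U$ tends to $n-1$. □

Thus, although the formulations of [1] give different bounds on individual instances, they have the same worst case. By Corollary 1, once (3) is added, no bound computable in polynomial time improves their worst case for one VLAN by a constant factor, unless P = NP.

## 8. Summary and conclusions

We strengthened the NP-hardness theorem of [1] to hardness of approximation within $(1-\varepsilon)n$, for one VLAN and maximum degree four. The ratio $n-1$ is achievable for one VLAN, and $\min\{|S|,4\}(n-1)$ in general. Unless P = NP, the best polynomial-time ratio for the TE-MSTPP is therefore $\Theta(n)$ for every number of VLANs. The valid inequalities behind the algorithm also lower the worst-case gap of the formulations of [1] from quadratic to linear.

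Three questions remain. For several VLANs, the best leading constant lies between $1$ and $4$, and we have not determined it. Our reduction uses widely different capacities, so it does not settle the case of equal capacities raised in [8]. Finally, our results concern the worst case, and the effect of (3) on practical instances has yet to be tested.
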